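# Iterative Segmentation in Keyword Spotting: logarithmic randomized convergence, and near-linear deterministic time for models without skips

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for the segment of an utterance that has the best average score along a path of a keyword HMM. For $N$ frames and $L$ states, Silaghi proved that re-estimating a filler score finds this segment within $N$ Viterbi cycles. We reduce this bound exponentially in two settings, for arbitrary real scores and with exact answers.

a) For every HMM, allowing the keyword to start only at randomly chosen frames gives convergence in $O(\log N)$ cycles, in expectation and with high probability. All cycles run forward in time and use $O(L)$ memory.

b) For left-to-right HMMs without skips, $O(\log^2 N)$ forward and backward cycles suffice deterministically. A faster implementation takes $O(LN\log\min(L,\log N))$ arithmetic operations in the worst case. If the scores are finite, a separate online algorithm reports the best segment ending at each frame in $O(L\log N)$ operations per frame.

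On models with skips and $L=N$, exact methods that see the scores only through the outputs of Viterbi cycles need $\Omega(\log N)$ expected cycles, and $\Omega(N)$ cycles if they are deterministic.

## 1 Introduction

A keyword spotter that has no trained model of the surrounding speech must compare segments of different lengths. A natural criterion is the score per frame. The sliding model method [17] optimizes it by trying every starting frame. Silaghi's *Segmentation by Filler Re-estimation* (SFR) [16], which continues work with Bourlard [15], instead alternates Viterbi decoding with an update of a constant filler score. Theorem 1 and Corollary 1.1 of [16] show that SFR reaches the optimum within $N$ cycles. Its guaranteed cost is therefore still quadratic in $N$.

Two lines of work outside speech recognition give better guarantees. For integer scores of magnitude at most $W$, Radzik's analysis of Dinkelbach's procedure gives $O(\log(NW))$ cycles [13]. For real scores, the strongest result we know follows from the steepest path algorithm of Kyng, Rao, Sachdeva and Spielman [9, 10]. It takes expected time linear in the size of the trellis. It is randomized, stores the trellis, and traverses it in both directions.

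We remove these requirements in two ways. Section 4 keeps the forward cycles and the $O(L)$ memory of SFR and converges in $O(\log N)$ cycles for every topology. Compared with [9, 10], it saves a factor $N$ in memory and pays a factor $\log N$ in time. Section 5 removes randomness for left-to-right models without skips, at a cost within a factor $O(\log\log N)$ of one Viterbi cycle. We know no earlier deterministic bound of this order for real scores. Section 6 gives an online algorithm for those models, and Section 7 gives lower bounds. Proofs are collected in the Appendix.

## 2 Measures and Notations

The keyword model has states $q_1,\dots,q_L$, with $q_1$ initial and $q_L$ final. Let $m$ be the number of states plus the number of transitions. Write $c(t,j)$ for the local score of state $q_j$ at frame $t$, and $a(i,j)$ for the score of the transition $q_i\to q_j$. These are negative logarithms of posteriors, likelihoods or transition probabilities, and may be any elements of $\mathbb R\cup\{\infty\}$. A *chain* is a left-to-right model without skips: all its transitions have the form $q_j\to q_j$ or $q_j\to q_{j+1}$.

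As in [16], arithmetic operations and comparisons have unit cost. So does a biased coin toss. Memory is counted in numbers, excluding the read-only input. We assume $N\ge4$, and $\log$ has base 2.

### 2.1 Average Observation Probability

The trellis has a node $(t,j)$ for each frame and state. The *cost* of a path is the sum of its local and transition scores. A *match* is a path from some $(b,1)$ to some $(e,L)$. Let $d(b,e)$ be the least cost of such a path. Assuming that some match has finite cost, we seek

$$\varepsilon^*=\min_{b\le e}\frac{d(b,e)}{e-b+1}\tag{1}$$

and a minimizing pair, called an *optimal segmentation*.

The *line* of a path is the function $\varepsilon\mapsto\text{cost}-\varepsilon\cdot(\text{number of frames})$. At $\varepsilon^*$ the line of every match is nonnegative, and it is zero exactly for the optimal matches.

## 3 Background

### 3.1 Filler-based Cycles

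Given entry scores $\alpha_b\in\mathbb R\cup\{\infty\}$, a *forward cycle* computes

$$\min_b\,\{\alpha_b+d(b,e)\}\qquad\text{for every }e,\tag{2}$$

together with the first minimizing $b$ whenever the minimum is finite. This is one Viterbi pass. It takes $O(mN)$ operations, and $O(L)$ memory if the inputs and outputs are handled frame by frame. A *backward cycle* exchanges the roles of $b$ and $e$.

A constant filler $\varepsilon$ corresponds to $\alpha_b=\varepsilon(b-1)$. Subtracting $\varepsilon e$ from (2) and minimizing over $e$ gives

$$f(\varepsilon)=\min_{b\le e}\,\{d(b,e)-\varepsilon(e-b+1)\}.\tag{3}$$

SFR repeatedly replaces $\varepsilon$ by the average of a minimizer of (3). The sign of $f(\varepsilon)$ is that of $\varepsilon^*-\varepsilon$, which is the decision rule of [16, Section 5]. We call any determination of this sign a *test*. Once $\varepsilon^*$ is known, one cycle gives an optimal segmentation.

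### 3.2 Steepest Paths and Planar Distances

Make the costs positive by shifting all local scores, and label the two ends of a match by $1-b$ and $-e$. The reciprocal of its average is then the difference of the labels divided by the cost. Thus (1) is a steepest path problem on an acyclic graph, which [9, Appendix B] solves in $O(mN)$ expected time. The method evaluates a random node and discards all nodes that cannot do better.

The trellis of a chain is planar, so the following theorem applies to it.

**Klein's theorem [8].** *Consider a plane directed graph of size $s$ with nonnegative arc lengths. After deterministic preprocessing in $O(s\log s)$ time, the distance from any node to any node of the outer face can be found in $O(\log s)$ time.*

Unreachable pairs are recognized by adding reverse arcs whose length exceeds the total length of the original arcs.

## 4 Segmentation by Gated Re-estimation

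Let $\rho(b)=\min_{e\ge b} d(b,e)/(e-b+1)$. One forward cycle with $\alpha_b=0$ and all other entry scores infinite computes $\rho(b)$. Call a start $b$ *improving* if $\rho(b)<\varepsilon$, where $\varepsilon$ is the current filler.

Viterbi decoding may keep selecting an improving start that is almost the worst one. To prevent this, *Segmentation by Gated Re-estimation* (SGR) closes most starting frames. It adjusts the proportion of open frames so that about one improving start is open.

1. Run a cycle with $\alpha=0$. Store a segmentation of finite cost, set $\varepsilon$ to its average, and set $p=1$.
2. Open each frame independently with probability $p$, as it is read. Compute the minimum (3) over open starts only, by using $\alpha_b=\infty$ at closed frames.
3. If this minimum is negative (*success*), let $b$ be its start. Compute $\rho(b)$ with another cycle and store the segmentation attaining it. Set $\varepsilon\leftarrow\rho(b)$ and $p\leftarrow p/2$, and go to Step 2.
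4. Otherwise (*failure*), return the stored segmentation if $p=1$. If $p<1$, set $p\leftarrow2p$ and go to Step 2.

We call Step 2 together with the step that follows it a *round*.

**Lemma 1 (halving).** *Suppose a round begins with $K$ improving starts and $1/4<pK<2$. With probability at least $1/16$, it ends with at most $K/2$ improving starts.*

**Theorem 1.** *For every HMM and all scores, SGR returns an optimal segmentation using only forward cycles and $O(L)$ memory. It never takes more than $3N+2$ cycles. For every $0<\delta<1$, it takes $O(\log N+\log(1/\delta))$ cycles with probability at least $1-\delta$. In particular, its expected cost is $O(mN\log N)$.*

### 4.1 Relation with Fractional Programming

SFR is an instance of Dinkelbach's procedure [16, Section 4.1], and its linear bound is attained even by a chain. Take one state with a self-loop of score 0, and let $c(t,1)=(t+1)!$. For $k\ge2$, the average of the first $k$ scores lies strictly between $c(k-1,1)$ and $c(k,1)$. Started above $c(N,1)$, SFR therefore visits $[1,N],[1,N-1],\dots,[1,1]$.

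A round of SGR begins with Dinkelbach's minimization on a random subfamily of matches. Making progress by evaluating a random improving candidate is a known idea [1, 10], as is sampling in multi-pass optimization [2]. Here a uniform improving start could be drawn with a backward cycle. The feedback on $p$ makes that cycle unnecessary.

## 5 Deterministic Segmentation for Chains

We first normalize the scores. Let $S\ge1$ bound the magnitudes of the finite ones. Give the value $5SN$ to every infinite local score and every missing chain transition. Matches that were finite have average at most $2S$, and all others have a larger average, so the optimum is unchanged. Next add $2S$ to all local scores, which shifts all averages equally. Define the length of an arc as its transition score plus the local score of its head. Arc lengths are now nonnegative, and path costs lie in $[0,U]$ for a known $U$.

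Put $n=N-L+1$ and draw node $(t,j)$ at $(t-j+1,j)$. Matches become paths moving right and up in an $n\times L$ grid. The case $n=1$ is trivial, so let $n\ge2$. With $\Lambda=2U+1$, define for $1\le b,y\le n$

$$D(b,y)=\begin{cases}d(b,y+L-1),&y\ge b,\\ \Lambda(b-y),&y<b,\end{cases}\qquad R(b,y)=D(b,y)-\varepsilon^*(y-b+L).$$

One cycle and a scan of suffix minima compute $\min_b\{\alpha_b+D(b,y)\}$ for all $y$. The transposed operation takes one backward cycle and a scan.

A matrix $M$ is *Monge* if

$$M(i,j)+M(i',j')\le M(i,j')+M(i',j)\qquad(i<i',\ j<j').\tag{4}$$

Adding constants to rows or columns preserves (4). If the row minima are finite, their first positions are nondecreasing, since a reversal would contradict (4). The same holds for columns.

**Lemma 2 (completion).** *The matrices $D$ and $R$ are Monge. The minimum of $R$ is zero, and its zeros are exactly the pairs $(b,y)$ for which $y\ge b$ and $(b,y+L-1)$ is an optimal segmentation.*

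We will find the row minima of $R$ without knowing $\varepsilon^*$ or the whole of $D$. The first difficulty is handled by the pairing technique of Megiddo and Dyer [11, 4]. For a collection of lists of linear functions, define the *excess* as the number of functions minus the number of nonempty lists.

**Lemma 3 (pruning).** *Let $\theta$ be an unknown real number. With one comparison against $\theta$ and time linear in the size of the collection, one can either find $\theta$, or delete at least a quarter of the excess while preserving the minimum of each list at $\theta$. In a list with distinct slopes, no function that is minimal at $\theta$ is deleted.*

### 5.1 Reading Many Rows in One Cycle

Take $b_0<\dots<b_s$ and $y_0\le\dots\le y_s$. The rectangles $[b_{i-1},b_i]\times[y_{i-1},y_i]$ are called *boxes*. Consecutive boxes share a corner. The next lemma handles the second difficulty by a suitable choice of a time-varying filler.

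**Lemma 4 (simultaneous reading).** *Suppose $D$ is known on the four sides of every box, and choose one row in each box. One forward cycle and $O(n)$ operations give all entries of each chosen row inside its box. The same holds for columns, with a backward cycle.*

Let $y(b)$ be the first minimizer of row $b$ of $R$. The algorithm maintains boxes with known sides and with $y_i=y(b_i)$. It stops early if a test finds $\varepsilon^*$.

1. Read rows $1$ and $n$ of $D$. Find $y(1)$ and $y(n)$ by pruning, and read these two columns. This gives the first box.
2. In every box, read the middle row $\mu_i=\lfloor(b_{i-1}+b_i)/2\rfloor$.
3. Find all $y(\mu_i)$ by jointly pruning the lists $\{D(\mu_i,y)-\varepsilon y:\ y_{i-1}\le y\le y_i\}$, with $\theta=\varepsilon^*$.
4. Read column $y(\mu_i)$ in every box. Replace each box having $b_i-b_{i-1}\ge2$ by the two boxes that meet at $(\mu_i,y(\mu_i))$. Return to Step 2 while some box has $b_i-b_{i-1}\ge2$.
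5. Among the pairs $(b,y(b))$ with $y(b)\ge b$, return the one whose segment has the least average.

**Theorem 2.** *For every chain and all scores, this deterministic algorithm finds an optimal segmentation with $O(\log^2N)$ forward and backward cycles. After normalization it uses $O(n\log^2n)$ other operations and $O(N)$ memory.*

### 5.2 Cheaper Cycles and Long Utterances

Only the entry or exit scores change between cycles, so distances inside small blocks of the grid can be reused. Italiano, Nussbaum, Sankowski and Wulff-Nilsen [7] used blocks of polylogarithmic size in a similar way for planar minimum cuts.

**Lemma 5 (blocks).** *For a chain and an integer $2\le k\le\min(L,n)$, an optimal segmentation can be found deterministically in time*

$$O\!\left(nL\log k\,\Bigl(1+\frac{\log^2n}{k}\Bigr)\right).$$

For long utterances, we shrink the instance as the search advances, so that later tests cost less. This follows the approach to parametric search of Frederickson [6] and of Fernández-Baca and Slutzki [5].

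**Lemma 6 (long utterances).** *For a chain with $L\ge2$, an optimal segmentation can be found deterministically in time $O(LN\log L)$.*

**Theorem 3.** *For every chain with $L\ge2$ and all scores, an optimal segmentation can be found deterministically in worst-case time*

$$O\bigl(LN\log\min(L,\log N)\bigr).$$

## 6 Online Segmentation for Chains

The sliding model also provides the best average for each ending frame. This is useful when the keyword may occur several times, and a search for the global optimum does not supply it. We obtain it by sharing distance arrays between trellis nodes, in the manner of Schmidt [14], and sharing their convex hulls as well. Convex hulls are a standard tool for maximum-density segments [3].

**Theorem 4.** *Consider a chain whose local scores and $2L-1$ transition scores are finite, and an utterance of at most $N$ frames. A deterministic online algorithm reports, after each frame $e\ge L$, the value $\min_{b\le e} d(b,e)/(e-b+1)$ and a minimizing start. It takes $O(L\log N)$ operations per frame in the worst case, and $O(LN\log N)$ memory.*

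## 7 Limits of Filler Re-estimation

A *cycle method* learns about the scores only through the outputs of forward and backward cycles. It may choose the entry and exit scores by any measurable rule, with unlimited computation and memory, and it must always output $\varepsilon^*$ correctly. SFR and SGR are cycle methods.

**Theorem 5.** *Let $n\ge1$ and $L=N=2n+2$. On left-to-right models with skips, every deterministic cycle method needs at least $n$ cycles on some input. Every randomized cycle method needs at least $\ln n$ cycles in expectation on some input.*

Thus, among bounds for cycle methods that depend on $N$ alone and cover all topologies, Theorem 1 has the optimal order. The linear bound of [16] has the optimal order for deterministic ones.

## 8 Conclusions

Random gates reduce the number of re-estimation cycles from $N$ to $O(\log N)$ for every HMM, with the memory and direction of SFR. For chains, the optimum can be found deterministically at $O(\log\log N)$ times the cost of one cycle, and the factor is also $O(\log L)$. We have not obtained deterministic $O(LN)$ time for chains, and Theorems 2–4 do not cover skips. The results are worst-case bounds, and we report no experiments.

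## A Appendix

**Proof of Lemma 1 (halving).** A round succeeds exactly when an improving start is open, and it then selects such a start. Order the improving starts by $\rho$. If exactly one is open and it is among the first $\lceil K/2\rceil$, then at most $\lceil K/2\rceil-1\le K/2$ remain improving.

If $p=1$, then $K=1$ and this event is certain. Otherwise $p\le1/2$, so $1-p\ge4^{-p}$. With $x=pK$, the event has probability at least

$$\frac K2\,p(1-p)^{K-1}\ge\frac x2\,4^{-x}.$$

The last function is log-concave and is at least $1/16$ at both $x=1/4$ and $x=2$. □

**Proof of Theorem 1.** The filler is always the average of a match. A failure with $p=1$ gives $f(\varepsilon)\ge0$, so then $\varepsilon=\varepsilon^*$. Each success reduces the number $K$ of improving starts, so there are at most $N$ successes. As $p\le1$, there are at most $N+1$ failures. This gives at most $3N+2$ cycles. The gates and the outputs of (2) are used as they are produced, so $O(L)$ memory suffices.

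While $K\ge1$, define

$$\Phi=25\log K+|\log(pK)|\ge0.$$

Initially $\Phi\le26\log N$. For a round that changes $(K,p)$ to $(K',p')$, put

$$\Delta=|\log(p'K)|-|\log(pK)|,\qquad Z=\Delta-24\cdot\mathbf 1[K'\le K/2].$$

Then $|\Delta|\le1$ and $Z\in[-25,1]$. If $K'\ge1$, the triangle inequality gives

$$\Phi'-\Phi\le\Delta-24\log(K/K')\le Z.$$

Given the past, $Z$ has expectation at most $-1/2$ in each of three cases.

- If $pK\ge2$, success has probability at least $1-\exp(-2)>3/4$, and it gives $\Delta=-1$.
- If $pK\le1/4$, failure has probability at least $3/4$, and it gives $\Delta=-1$.
- Otherwise, Lemma 1 bounds the expectation by $1-24/16$.

Let $\tau$ be the number of rounds until $K=0$, and set $Z=-1/2$ afterwards. If $\tau>t\ge104\log N$, the first $t$ values of $Z$ sum to at least $-26\log N\ge-t/4$. By the Azuma–Hoeffding inequality,

$$\Pr[\tau>t]\le\exp\Bigl(-\frac{2(t/4)^2}{26^2\,t}\Bigr)=\exp(-t/5408).$$

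After round $\tau$ we have $p\ge2^{-\tau}$, and every later round fails. The total is therefore at most $3\tau+2$ cycles. □

**Proof of Lemma 2 (completion).** Since $D$ is finite, it suffices to check (4) for rows $b,b+1$ and columns $y,y+1$.

- If $y\ge b+1$, grid paths from $(b,1)$ to $(y+1,L)$ and from $(b+1,1)$ to $(y,L)$ share a node. Exchanging their tails proves (4).
- If $y=b$, the left side is at most $2U$ and the right side is at least $\Lambda$.
- If $y=b-1$, the inequality reads $2\Lambda\le D(b,b)+2\Lambda$.
- If $y\le b-2$, it is an equality.

The matrix $R$ differs from $D$ by row and column constants. For $y\ge b$, the entry $R(b,y)$ is the value at $\varepsilon^*$ of the line of a best match with these ends. For $y<b$, the bounds $0\le\varepsilon^*\le U/L$ give $R(b,y)\ge\Lambda-U>0$. □

**Proof of Lemma 3 (pruning).** Pair the functions within each list. The number of pairs is at least half the excess. From each parallel pair, delete a member that is nowhere smaller than the other. Find the median crossing point of the remaining pairs in linear time and compare it with $\theta$. Equality determines $\theta$. Otherwise, at least half of the crossing points are known to lie strictly on one side of $\theta$. From each corresponding pair, delete the member that is strictly larger at $\theta$. □

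**Proof of Lemma 4 (simultaneous reading).** Let the chosen rows be $\mu_1\le\dots\le\mu_s$. Set $\alpha_{\mu_1}=0$ and

$$\alpha_{\mu_{i+1}}=\alpha_{\mu_i}+D(\mu_i,y_i)-D(\mu_{i+1},y_i).$$

Both entries lie on sides of boxes, so they are known. The definition is consistent if a row is repeated. Give all other rows the entry score $\infty$.

Put $h_i(y)=\alpha_{\mu_i}+D(\mu_i,y)$. By (4), $h_{i+1}-h_i$ is nonincreasing, and by construction it vanishes at $y_i$. Hence, for $y_{i-1}\le y\le y_i$,

$$h_1(y)\ge\dots\ge h_i(y)\le\dots\le h_s(y).$$

The cycle therefore returns $h_i(y)$ at $y$, and subtracting $\alpha_{\mu_i}$ gives $D(\mu_i,y)$. At most $2n$ entries are read. For columns, transpose the argument. □

**Proof of Theorem 2.** Since $y(\cdot)$ is nondecreasing, $y(\mu_i)$ lies in $[y_{i-1},y_i]$. Each list in Step 3 has distinct slopes, and at $\varepsilon^*$ it differs from the corresponding part of row $\mu_i$ of $R$ by a constant. Unless $\varepsilon^*$ is found, its last surviving function is therefore that of $y(\mu_i)$. The lists have total size at most $2n$, so $O(\log n)$ tests and $O(n\log n)$ operations suffice. The same applies to Step 1.

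Each side of a new box is part of an old side, or of the row or column just read. So the invariant is preserved. Heights are halved, with rounding, and after $O(\log n)$ repetitions every $y(b)$ and $D(b,y(b))$ is known. By Lemma 2, one of the pairs examined in Step 5 is optimal. □

**Proof of Lemma 5 (blocks).** Cut the grid along rows and columns $1,k+1,2k+1,\dots$, and along the last row and column. This gives $O(nL/k^2)$ blocks, with neighbors sharing their sides. The *inputs* of a block are its left and bottom nodes. Its *outputs* are its top and right nodes. Order each set along the boundary from the top left corner to the bottom right corner.

Klein's theorem gives all input-to-output distances in $O(k^2\log k)$ time per block, or $O(nL\log k)$ in total. Each distance matrix satisfies (4). Indeed, if the right side is finite, planarity forces its two paths to meet, and their tails can be exchanged.

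The algorithm of Theorem 2 uses only the values returned by its cycles, apart from one final cycle if it stops early. That cycle costs $O(nL)$ on the grid. In the others, replace each infinite $\alpha_b$ by the largest finite entry score plus $\Lambda n+1$. As the entries of $D$ lie in $[0,\Lambda n]$, this changes no product with $D$. All Viterbi values in the grid are now finite.

Compute these values directly on the first row and column, and then process the blocks row by row. Every path to an output passes through an input and stays in the block afterwards. The output values are thus the column minima of the distance matrix, after the input values are added to its rows. Their first positions are nondecreasing. Scanning the middle column and recursing on both sides finds them all in $O(k\log k)$ time. Backward cycles are symmetric.

Each of the $O(\log^2n)$ cycles now costs $O(nL\log k/k)$. Since $k\le L$, this also covers the other operations in Theorem 2. □

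**Proof of Lemma 6 (long utterances).** If $N\le L^2$, apply Lemma 5 with $k=\min(L,n)$, for which $\log^2n=O(k)$. Otherwise, divide the frames into $r_0=\lceil N/L^2\rceil$ intervals of at most $L^2$ frames.

*Summaries.* For an interval $J=[s,t]$ we keep three kinds of data.

- $T_J(i,j)$ is the line of a cheapest path from $(s,i)$ to $(t,j)$, or $\infty$ if there is none.
- $\mathrm{In}_J(j)$ is a list of lines of paths from nodes $(b,1)$, $b\in J$, to $(t,j)$.
- $\mathrm{Out}_J(i)$ is a list of lines of paths from $(s,i)$ to nodes $(e,L)$, $e\in J$.

Each list must contain a line that is least at $\varepsilon^*$ among all paths of its kind, if any exist. We also keep a number $\gamma\ge\varepsilon^*$, possibly infinite, which must equal $\varepsilon^*$ if an optimal match lies inside one interval.

Initially the lists contain one cheapest path for each feasible $b$ or $e$, so they have at most $2LN$ members in total. All required endpoints lie on the outer face of the trellis of their interval. Klein's theorem therefore computes each summary in $O(L^3\log L)$ time. The case $N\le L^2$ finds the best match inside each interval within the same bound, which initializes $\gamma$. The total is $O(LN\log L)$.

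*Tests.* Suppose there are $r$ intervals and $h$ listed lines. Consider the matches obtained by joining an In line, zero or more $T$ lines, and an Out line, with transitions between consecutive intervals. Dynamic programming over the interval boundaries finds their least value at $\varepsilon$ in $O(rL^2+h)$ time.

If an optimal match spans several intervals, replace each of its pieces by a stored piece of no greater value at $\varepsilon^*$. The result is again an optimal match, and it belongs to this family. Otherwise $\gamma=\varepsilon^*$. In both cases, the minimum of the computed value and $\gamma-\varepsilon$ has the sign of $\varepsilon^*-\varepsilon$. This is a test.

*Pruning.* Suppose $h=O(rL^3)$, as holds initially. Apply Lemma 3 until the excess is at most $rL$, stopping altogether if $\varepsilon^*$ is found. This takes $O(\log L)$ tests. The excess decreases geometrically, so the cost is $O(h+rL^2\log L)=O(rL^3)$. At most $3rL$ lines remain.

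*Merging.* Now merge consecutive intervals $J,J'$ in pairs. The new matrix $T$ takes $O(L^3)$ operations, since all lines being compared have the same slope. The new In lists consist of those of $J'$, together with the lines of $\mathrm{In}_J$ extended optimally across $J'$ to each state. The Out lists are symmetric. The required minimizers are preserved, and the number of lines grows by a factor of at most $L+1$.

We must also update $\gamma$ with the least average $\gamma'$ of the matches formed from $\mathrm{In}_J$, one transition, and $\mathrm{Out}_{J'}$, if there are any. Let these lists have $h'$ members. A comparison against $\gamma'$ takes $O(h'+L)$ time: minimize each list at the given value, then try each transition. Apply Lemma 3 to copies of the lists, with $\theta=\gamma'$. The replacement argument above keeps these comparisons valid as the lists shrink. Either $\gamma'$ is found, or only $O(L)$ combinations remain and one of them attains it. The cost is $O(h'+L\log(h'+2))=O(h'+L^2)$. Setting $\gamma\leftarrow\min(\gamma,\gamma')$ restores the invariant.

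One stage of pruning and merging thus costs $O(rL^3)$ and leaves $\lceil r/2\rceil$ intervals with $O(rL^2)$ lines. All stages together cost $O(r_0L^3)=O(LN)$. When one interval remains, $\gamma=\varepsilon^*$, and a last cycle gives the segmentation. □

**Proof of Theorem 3.** If $L\ge\log^3N$, use Lemma 5 with $k=\min(n,\lceil\log^3N\rceil)$. Then $\log^2n=O(k)$, and the time is $O(LN\log\log N)$. Otherwise $\log L\le3\log\min(L,\log N)$, and Lemma 6 gives the bound. □

**Proof of Theorem 4.** For $t\ge j$, let $d_{t,j}(b)$ be the least cost from $(b,1)$ to $(t,j)$, where $1\le b\le t-j+1$. For $t>j\ge2$ we have $d_{t,j}=\min(A,B)$, where

$$A=d_{t-1,j}+a(j,j)+c(t,j),\qquad B=d_{t-1,j-1}+a(j-1,j)+c(t,j).$$

Absent entries count as $\infty$. For $b<b'\le t-j$, a path from $(b,1)$ to $(t-1,j-1)$ meets every path from $(b',1)$ to $(t-1,j)$. Exchanging tails shows that $A-B$ is nondecreasing. So there is an index $\beta$ such that $d_{t,j}=A$ for $b\le\beta$ and $d_{t,j}=B$ for $b>\beta$. The same description holds for $t=j$, with $\beta=0$. It also holds for $j=1$, with $\beta=t-1$ and $B$ consisting of the single entry $B(t)=c(t,1)$.

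Store all arrays in balanced binary trees of one common shape. Each tree node holds an additive offset and the leftmost entry of its subtree. Trees share subtrees, and an update copies only the nodes it changes. Adding a constant changes one offset. A simultaneous descent in $A$ and $B$ finds $\beta$, and copying the search path joins the prefix of $A$ to the suffix of $B$. This takes $O(\log N)$ time.

We also store the lower convex hull of the points $(b,d_{t,j}(b))$ in a balanced tree with offsets and shared subtrees. A hull vertex is the unique minimizer of $d_{t,j}(b)+\lambda b$ for some $\lambda$. If it has $b\le\beta$, it is also a hull vertex of $A$, because $A\ge d_{t,j}$ with equality at $b$. If $b>\beta$, it is likewise a hull vertex of $B$.

The new hull is therefore the lower hull of two convex chains separated by a vertical line: the part of the hull of $A$ up to $\beta$, and the part of the hull of $B$ after $\beta$. Splitting and joining balanced trees take $O(\log N)$ time. So does finding the common tangent of two such separated chains, by the algorithm of Overmars and van Leeuwen [12].

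Finally, $d_{e,L}(b)/(e+1-b)$ is minimized at the point where the lower tangent from $(e+1,0)$ touches the hull. Binary search finds this point in $O(\log N)$ time. Each trellis node costs $O(\log N)$ time and memory. □

**Proof of Theorem 5.** *The inputs.* Order the states as $q_1,u_1,\dots,u_n,v_n,\dots,v_1,q_L$. Within each half, join consecutive states by transitions of score 0. States of the first half have local score 0 at frames $1,\dots,n+1$. States of the second half have local score 0 at the remaining frames. All other local scores are infinite.

Choose $0<\eta\le1/4$ so small that $\delta=4n^3N\eta<1/(2n\cdot n!)$. Independently draw uniform permutations $\pi,\sigma$ of $\{1,\dots,n\}$ and uniform numbers $\xi_1,\dots,\xi_n\in[1,2]$. Put $r_0=3$ and $r_t=r_{t-1}-\eta^t\xi_t$. Add every transition $u_i\to v_j$, with score

$$C(i,j)=(i+j+2)\,r_{\min(\pi(i),\sigma(j))}.$$

There is one finite match for each pair $(i,j)$. It starts at frame $n+1-i$, ends at frame $n+2+j$, and has cost $C(i,j)$. Hence $\varepsilon^*=r_n$, and a forward cycle returns the values and minimizers of $\min_i\{\alpha_i+C(i,j)\}$.

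Let $H_t$ consist of $r_s,\pi^{-1}(s),\sigma^{-1}(s)$ for $s\le t$. At *level* $t$, call row $i$ known if $\pi(i)\le t$, and column $j$ known if $\sigma(j)\le t$. The data $H_t$ determine all entries in known rows and columns.

*An ideal run.* Fix the coins of the method, and extend its rules arbitrarily to impossible answers. Start at level 0. Suppose that at level $t<n$ the method requests a forward cycle with scores $\alpha$. Backward cycles are treated symmetrically. Let $i^*$ be the first unknown row minimizing $\alpha_i+ir_{t+1}$. Give the true answer in each known column. In the other columns, minimize only over the known rows and $i^*$. Then move to level $t'=\pi(i^*)$. If the method stops below level $n$, continue with arbitrary requests.

By induction, the event that a given step ends at level $t$, and the whole history on that event, are determined by $H_t$. Given $H_t$, the number $r_{t+1}$ is uniform on an interval of length $\eta^{t+1}$ and is independent of the rest of $\pi$. So $t'$ is uniform on $\{t+1,\dots,n\}$.

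Let $\tau$ be the number of steps needed to reach level $n$. Level $s$ is visited with probability $1/(n-s+1)$, because the first level reached in $\{s,\dots,n\}$ is uniform on that set. Therefore

$$\mathbb E\,\tau=\sum_{s=1}^n\frac1s>\ln n+\frac12,\qquad \Pr[\tau=n]=\frac1{n!}.$$

*Comparison with the real run.* For unknown $i$ and $j$,

$$\alpha_i+C(i,j)=(\alpha_i+ir_{t+1})+(j+2)r_{t+1}-\zeta_{ij},\qquad0\le\zeta_{ij}\le4N\eta^{t+2}.$$

Thus the ideal answer is correct unless two finite values $\alpha_i+ir_{t+1}$ lie within $4N\eta^{t+2}$ of each other. Their slopes in $r_{t+1}$ differ by at least 1, so this has probability at most $8N\eta$ for each pair. There are at most $n^2/2$ pairs and $n$ steps. The two runs therefore differ during the first $\tau$ steps with probability at most $\delta$.

An output made at level $t<n$ is determined by $H_t$. Since $r_n$ has a density given $H_t$, such an output is almost surely wrong. An exact method therefore uses at least $\tau$ cycles, except with probability at most $\delta$.

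A deterministic method thus uses at least $n$ cycles with probability at least $1/n!-\delta>0$. For a randomized method, the expected number of cycles over inputs and coins is at least $\mathbb E\,\tau-n\delta>\ln n$. Some fixed input then has expectation at least $\ln n$. □
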